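# Exact Average Consensus beyond Martingale Disturbances: Anchoring with Common Randomness and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchor-based consensus is known to reach the exact initial average almost surely when the link disturbances form a martingale difference sequence with bounded conditional variance. We allow an additional disturbance term with no distributional assumption. It may be biased, non-integrable, growing, and chosen as a function of the entire past. For fixed connected networks with symmetric or doubly stochastic mixing, we construct an anchored algorithm in which the agents transmit only their states. They also share three random bits per iteration on average, which the additional term cannot foresee. The algorithm reaches the exact average almost surely whenever a series determined by the disturbance path diverges, and in particular whenever the disturbance is bounded in probability. The condition is sharp in the following sense. If a non-increasing fraction $p[t]$ of the first $t$ disturbances is guaranteed to lie within a non-decreasing radius $R[t]\ge1$, then exact average consensus from the aggregated measurements can be guaranteed if and only if $\sum_t(p[t]/R[t])^2=\infty$. The algorithm needs to know neither sequence. In this disturbance model, private randomness cannot replace common randomness. No convergence rate is claimed.

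## I. INTRODUCTION

Sensor fusion, clock synchronization, and cooperative control all require networked agents to agree on the average of values that they hold individually. The basic tool is the linear iteration

$$x_i[t+1]=w_{ii}x_i[t]+\sum_{j\in\mathcal N_i}w_{ij}x_j[t],\tag{1}$$

where $x_i[t]$ is the state of agent $i\in\{1,\dots,N\}$, $\mathcal N_i$ is its neighbor set, and $\mathbf W=[w_{ij}]$ is the mixing matrix [2]. Over an imperfect link, agent $i$ obtains only

$$y_{ij}[t]=x_j[t]+\epsilon_{ij}[t].\tag{2}$$

The network average under (1) then performs a random walk [3]. Stochastic approximation restores agreement, but on a random value [4], [5].

The exact average can be recovered by feeding the initial state back into the recursion, an idea that appears in [6], [7]. Deng, Chen, and Larsson [1] derive it from noisy decentralized gradient descent [8] and analyze the anchor-based average consensus (AAC) algorithm

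$$x_i[t+1]=x_i[t]+\alpha[t]\sum_{j\in\mathcal N_i}w_{ij}\big(y_{ij}[t]-x_i[t]\big)-\eta[t]\big(x_i[t]-x_i[0]\big).\tag{3}$$

Both stepsize sequences are non-increasing in $(0,1)$, non-summable, and square-summable, and $\sum_t\eta[t]^2/\alpha[t]<\infty$. Their main theorem shows that (3) reaches the exact average almost surely if the aggregate disturbance is a martingale difference sequence (MDS) with uniformly bounded conditional second moments.

Related work provides convergence rates and budgets [9], [10], primal-dual methods [11], and row-stochastic over-the-air implementations [12]. A recent survey is [13]. These results also rely on centered disturbances with finite variance. Receiver nonlinearities can handle heavy tails when the noise is symmetric and independent over time [14], [15], but the consensus value in [14] is random. For disturbances that are merely bounded, [16] obtains approximate agreement. Sensor offsets, drifting biases, and impulsive interference with memory are thus left outside these exact-convergence results.

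This paper determines how far the disturbance assumption can be relaxed. We keep the anchored update and add three mechanisms:

- a vanishing random probe on each state, which separates the neighbors' information from the disturbance;
- a nonlinear receiver that learns the scale of the disturbance and how often it is moderate;
- a handshake, carried by the same probes, that makes the network wait for its most disturbed agent.

We prove that the resulting algorithm reaches the exact average under a pathwise condition, which holds for all disturbances covered by [1] and for many with no mean and no moments. It is enough, for example, that about $\sqrt t$ of the first $t$ disturbances at each agent be bounded, while the others are arbitrarily large. The price is common randomness that the non-martingale part of the disturbance cannot foresee. Two converse results show that the threshold is sharp and that common randomness is necessary.

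## II. PRELIMINARIES ON AVERAGE CONSENSUS WITH GENERAL LINK DISTURBANCES

Let $N\ge2$, $\mathcal N_i=\{j\ne i:w_{ij}\ne0\}$, $\mathbf L=\mathbf I-\mathbf W$, and $\mathbf J=\mathbf 1\mathbf 1^\top/N$. The initial state is deterministic, with average $x^*$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\Pi_a$ for the projection onto $[-a,a]$.

**Assumption 1.** $\mathbf W\mathbf 1=\mathbf 1$, $\mathbf 1^\top\mathbf W=\mathbf 1^\top$, the spectral radius of $\mathbf W-\mathbf J$ is less than one, and $\|\mathbf W\|\le1$.

For symmetric $\mathbf W$, as in [1], the last condition follows from the others. Primitive doubly stochastic matrices on directed graphs also qualify. The assumption gives $\mathbf W^l\to\mathbf J$, so the graph is strongly connected.

As in (3), agent $i$ uses the received signals through the aggregated measurement

$$v_i[t]=\sum_{j\in\mathcal N_i}w_{ij}\big(y_{ij}[t]-x_i[t]\big)=-[\mathbf L\mathbf x[t]]_i+e_i[t+1],\tag{4}$$

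where $e_i[t+1]=\sum_{j\in\mathcal N_i}w_{ij}\epsilon_{ij}[t]$.

**Definition 1.** In a *protocol*, $x_i[t]$ is a measurable function of $x_i[0]$, the measurements $v_i[0],\dots,v_i[t-1]$, and random symbols $\omega_i[0],\dots,\omega_i[t]$. The protocol prescribes the law of $\boldsymbol\omega[t]=(\omega_i[t])_i$. Its randomness is *private* if the components of each $\boldsymbol\omega[t]$ are independent.

Deterministic protocols are a special case of protocols with private randomness.

### A. Assumptions on the Disturbances

Let $\{\mathcal F_t\}$ be a filtration, where $\mathcal F_t$ contains everything that is determined before $\boldsymbol\omega[t]$ is drawn. The vector $\boldsymbol\omega[t]$ is independent of $\mathcal F_t$. Put $\mathcal F_t^+=\sigma(\mathcal F_t,\boldsymbol\omega[t])\subseteq\mathcal F_{t+1}$.

**Assumption 2.** $\mathbf e[t+1]=\mathbf d[t]+\boldsymbol\mu[t+1]$, where $\mathbf d[t]$ is any $\mathcal F_t$-measurable vector. The vector $\boldsymbol\mu[t+1]$ is $\mathcal F_{t+1}$-measurable and, for some constant $\sigma$,

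$$\mathbb E\big[\boldsymbol\mu[t+1]\mid\mathcal F_t^+\big]=\mathbf 0,\qquad \mathbb E\big[\|\boldsymbol\mu[t+1]\|^2\mid\mathcal F_t^+\big]\le\sigma^2 .$$

The model of [1] is the case $\mathbf d=\mathbf 0$. The term $\boldsymbol\mu$ may depend on the current states, as unbiased quantization noise does. The term $\mathbf d[t]$ may depend on all earlier states and symbols, but not on the current symbol. Every process that is independent of the symbols is admissible as $\mathbf d$, since it can be included in $\mathcal F_0$.

**Definition 2.** Let $n_i(t,R)=\#\{1\le s\le t:|e_i[s]|\le R\}$. The *concentration index* of agent $i$ is

$$Q_i[t]=\sup_{R\ge1}\frac{n_i(t,R)}{Rt}.\tag{5}$$

Let $p[t]\in(0,1]$ be non-increasing and let $R[t]\ge1$ be non-decreasing. The disturbance has *profile* $(p,R)$ if, almost surely, $n_i(t,R[t])\ge p[t]\,t$ for every $i$ and all large $t$.

### B. Anchoring under a Biased Disturbance

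Following [1], we speak of *exact almost sure average consensus* (E-ASAC) if $\mathbf x[t]\to x^*\mathbf 1$ almost surely.

AAC does not tolerate even a small bias. Let $\mathbf e[t]=e_0\mathbf 1$ with $e_0>0$, and let $\Delta[t]=\mathbf 1^\top\mathbf x[t]/N-x^*$. Then $\Delta[t+1]=(1-\eta[t])\Delta[t]+\alpha[t]e_0$. If $\Delta[t]\le K$ held for all $t$, summation and the Cauchy–Schwarz inequality would give

$$e_0\sum_{t<T}\alpha[t]\le K+K\Big(\sum_{t<T}\alpha[t]\Big)^{1/2}\Big(\sum_{t}\frac{\eta[t]^2}{\alpha[t]}\Big)^{1/2},$$

which fails for large $T$. Hence the network average is unbounded for every stepsize choice allowed in [1].

## III. RANDOMIZED FORMULATION OF ANCHOR-BASED CONSENSUS

### A. Probing

For $t\ge1$, all agents share one symbol $\omega[t]$, with

$$\mathbb P(\omega[t]=c)=\mathbb P(\omega[t]=-c)=2^{-c-1},\qquad c=1,2,\dots$$

Generating it takes three fair bits on average. We call $|\omega[t]|$ the active *channel*. Before $\omega[t]$ is drawn, agent $i$ fixes a base value $b_i[t]$ and a number $z_{i,c}[t]\in[-1,1]$ for each channel $c$. Its state is

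$$x_i[t]=b_i[t]+\frac{z_{i,|\omega[t]|}[t]}{\omega[t]}.\tag{6}$$

Nothing else is transmitted. We write $\mathbf z_c[t]=(z_{i,c}[t])_i$.

### B. Reading a Channel

A *reading* of channel $c$ by agent $i$ is an estimate of $-[\mathbf L\mathbf z_c]_i$, formed over consecutive iterations. Suppose that the agent's $k$-th reading concerns channel $c$ and starts at iteration $T$. For $n\ge1$, put $t_n=T+n-1$ and

$$Y_n=v_i[t_n],\qquad s_n=\operatorname{sgn}(\omega[t_n])\,\mathbb 1\{|\omega[t_n]|=c\}.$$

Let $M=c\,2^ck^5$. For $\ell\ge0$, define

$$M_\ell=2^\ell M,\qquad \gamma_\ell(y)=\frac{M_\ell}{M_\ell^2+y^2},$$

so that $\gamma_\ell$ is the derivative of $\arctan(y/M_\ell)$. The scales $M_\ell$ receive the weights

$$a_{n,\ell}=\frac{2^{-\ell-1}}{Z_{n-1}}\exp\Big(\sum_{m<n}\gamma_\ell(Y_m)\Big),\tag{7}$$

where $Z_{n-1}$ makes them sum to one. The receiver output and its slope are

$$\psi_n=\sum_{\ell}a_{n,\ell}\arctan\frac{Y_n}{M_\ell},\qquad g_n=\sum_\ell a_{n,\ell}\,\gamma_\ell(Y_n).$$

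With $G_n=1+\sum_{m\le n}g_m$ and $\lambda_n=G_{n-1}/n$, the agent accumulates

$$A_n=\sum_{m\le n}\lambda_ms_m\psi_m,\qquad B_n=\sum_{m\le n}\lambda_mg_m.\tag{8}$$

The reading ends at the first index $\tau$ with $B_\tau\ge M^2$. Its result is $c\,2^cA_\tau/B_\tau$.

Observe that $0<g_n\le1/M\le1$ and $0<\lambda_n\le1$. Both $a_{n,\ell}$ and $\lambda_n$ are determined before $\omega[t_n]$ is drawn.

### C. The Anchored Update

At iteration $0$, agent $i$ draws a private tag $\beta_i$ uniformly from $(0,1]$. Almost surely,

$$\delta=\min_i\ \min_{\emptyset\ne S\subseteq\mathcal N_i}\Big|\sum_{j\in S}w_{ij}\beta_j\Big|>0.\tag{9}$$

If all weights are nonnegative, $\beta_i=1$ serves equally well.

Each agent performs *steps* $r=1,2,\dots$ at its own pace. It begins step 1 at iteration 1, with $b_i^{(1)}=0$. Let $r_i[t]$ be its current step. It uses $b_i[t]=b_i^{(r_i[t])}$ and, for every $r\ge1$,

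$$z_{i,2r-1}[t]=\beta_i\,\mathbb 1\{r_i[t]<r\},\qquad z_{i,2r}[t]=\frac{b_i^{(r)}}{r}\,\mathbb 1\{r\le r_i[t]\le2r\}.\tag{10}$$

Thus channel $2r-1$ announces that step $r$ has not been reached, and channel $2r$ carries the data of step $r$. That step has two parts.

1. *Wait.* Read channel $2r-1$ repeatedly, until $r$ consecutive results have absolute value at most $1/r$.
2. *Update.* Read channel $2r$ once. With the result $\hat\theta$, set

$$b_i^{(r+1)}=\Pi_{r+1}\Big(\frac{r}{r+1}\big(b_i^{(r)}+r\hat\theta\big)+\frac{x_i[0]}{r+1}\Big).\tag{11}$$

We call this the **randomized anchor-based average consensus (RAAC)** algorithm. It uses no knowledge of $N$, the spectrum of $\mathbf W$, the range of the initial states, or the disturbance.

*Remark 1.* Apart from the projection, (11) is the AAC update with $\alpha=r/(r+1)$ and $\eta=1/(r+1)$, where $r\hat\theta$ replaces the raw measurement. With exact readings it is Halpern's iteration [17]. The anchor erases the effect of finitely many incorrect steps.

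## IV. RANDOMIZED ANCHORING: FROM CONVERGENCE TO FUNDAMENTAL LIMITS

**Theorem 1 (Convergence of RAAC).** Under Assumptions 1 and 2, RAAC satisfies $\mathbf x[t]\to x^*\mathbf 1$ almost surely on the event

$$\sum_{t=1}^\infty Q_i[t]^2=\infty\quad\text{for every agent } i.\tag{12}$$

In particular, it achieves E-ASAC whenever the sequence $\{\mathbf e[t]\}$ is bounded in probability.

Bounded second moments imply boundedness in probability, so the theorem covers the disturbances of [1]. It does not require the disturbances of different agents to be moderate at the same times.

**Theorem 2 (Fundamental limits).** Let Assumption 1 hold.

(i) Fix a profile $(p,R)$. There is a protocol that achieves E-ASAC for every initial state and every disturbance satisfying Assumption 2 with this profile if and only if

$$\sum_{t=1}^\infty\Big(\frac{p[t]}{R[t]}\Big)^2=\infty.\tag{13}$$

Whenever (13) holds, RAAC is such a protocol.

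(ii) For every protocol with private randomness and every $\varepsilon>0$, E-ASAC fails for some initial state and some disturbance that satisfies Assumption 2 and $\sup_{i,t}|e_i[t]|\le\varepsilon$.

Necessity in (i) concerns classes of disturbances. A single sequence that is known in advance can be subtracted, however large it is. Theorem 1 is proved in the next three subsections, and Theorem 2 in the fourth.

### A. When Does a Reading End?

The first lemma is deterministic.

**Lemma 1.** Throughout any reading,

$$\sum_{m\le n}\lambda_m^2\le3B_n+2.\tag{14}$$

If $\{\mathbf x[t]\}$ is bounded and $\sum_tQ_i[t]^2=\infty$, then every reading of agent $i$ ends.

*Proof.* Since $g_m\le1\le G_{m-1}$, we have $G_m^2-G_{m-1}^2\le3G_{m-1}g_m$. Therefore

$$\frac{G_m^2}{m+\frac12}-\frac{G_{m-1}^2}{m-\frac12}=\frac{G_m^2-G_{m-1}^2}{m+\frac12}-\frac{G_{m-1}^2}{m^2-\frac14}\le3\lambda_mg_m-\lambda_m^2.$$

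Summing over $m$ and using $G_0=1$ gives (14).

Suppose that a reading starts at $T$ and never ends. Then $B_n<M^2$ for all $n$, so $\sum_n\lambda_n^2<\infty$ by (14). Since $e^y\le1+2y$ on $[0,1]$,

$$\frac{Z_n}{Z_{n-1}}=\sum_\ell a_{n,\ell}\,e^{\gamma_\ell(Y_n)}\le1+2g_n.$$

As $Z_0=1$, it follows that $Z_n\le e^{2G_n}$. Keeping one term of $Z_n$ yields

$$\sum_{m\le n}\gamma_\ell(Y_m)\le2G_n+(\ell+1)\ln2\qquad\text{for all }\ell\ge0.\tag{15}$$

Let $K=\sup_t|[\mathbf L\mathbf x[t]]_i|$. For $R\in[1,n]$, take $\ell=\lceil\log_2R\rceil$, so that $R\le M_\ell\le2MR$ and $2^{\ell+1}\le4n$. If $|e_i[T+m]|\le R$, then $|Y_m|\le(1+K)M_\ell$ by (4). In that case

$$\gamma_\ell(Y_m)\ge\frac1{CR},\qquad C=2M\big(1+(1+K)^2\big).$$

Hence (15) gives

$$\frac{\#\{1\le m\le n:|e_i[T+m]|\le R\}}{R}\le C\big(2G_n+\ln(4n)\big).$$

This also holds for $R>n$, where the left side is at most one. We add the first $T$ disturbances and use $G_n=(n+1)\lambda_{n+1}$ and $T\ge1$ to obtain

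$$Q_i[T+n]\le2C\lambda_{n+1}+\frac{T+C\ln(4n)}{n}.$$

The right side is square-summable, which contradicts the hypothesis. ∎

### B. Accuracy of a Reading

A nonlinear receiver can turn MDS noise into a bias. For the arctangent, this bias is small relative to the slope, uniformly in the unknown offset.

**Lemma 2.** Let $s$ and $h$ be random variables with $|s|\le1$, $\mathbb E[s]=0$, and $\mathbb E[h^2]\le\kappa^2$, where $\kappa>0$. Let $\theta=\mathbb E[sh]$, and let $Y=D+h$ for a constant $D$. If $m\ge6\kappa$ and $\gamma(y)=m/(m^2+y^2)$, then

$$\Big|\mathbb E\Big[s\arctan\frac Ym-\theta\gamma(Y)\Big]\Big|\le\frac{36\kappa^2}{m}\,\mathbb E[\gamma(Y)].$$

*Proof.* For all real $y$ and $u$,

$$\Big|\arctan(y+u)-\arctan y-\frac{u}{1+y^2}\Big|\le\frac{15u^2}{1+y^2}.\tag{16}$$

To verify this, let $\chi=\mathrm iu/(1+\mathrm iy)$, where $\mathrm i^2=-1$. The left side equals $|\operatorname{Arg}(1+\chi)-\operatorname{Im}\chi|$, and the right side equals $15|\chi|^2$. If $|\chi|\le\frac12$, use $|\log(1+\chi)-\chi|\le|\chi|^2$. Otherwise, use $\pi+|\chi|\le(4\pi+2)|\chi|^2$.

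Next, the function $\sqrt{1+y^2}$ is 1-Lipschitz and at least one. The ratio $(1+y^2)/(1+(y+u)^2)$ therefore lies between $(1+|u|)^{-2}$ and $(1+|u|)^2$. It differs from one by at most $2|u|+u^2$.

Apply both estimates with $y=D/m$ and $u=h/m$. Since $\mathbb E[s]=0$, they give

$$\Big|\mathbb E\Big[s\arctan\frac Ym\Big]-\theta\gamma(D)\Big|\le\frac{15\kappa^2}{m}\gamma(D),\qquad \big|\mathbb E[\gamma(Y)]-\gamma(D)\big|\le\frac{3\kappa}{m}\gamma(D).$$

As $|\theta|\le\kappa$, the quantity in the lemma is at most $18\kappa^2\gamma(D)/m$. The second estimate also gives $\gamma(D)\le2\mathbb E[\gamma(Y)]$. ∎

Define the *error* of a completed reading as the distance from its result to

$$-\sum_{n\le\tau}\frac{\lambda_ng_n}{B_\tau}\,[\mathbf L\mathbf z_c[t_n]]_i.\tag{17}$$

This is a convex combination of the values that $-[\mathbf L\mathbf z_c]_i$ takes during the reading. A reading that never starts or never ends is assigned error zero.

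**Lemma 3.** Let $\kappa^2=\sigma^2+\max_i(\sum_j|L_{ij}|)^2$. Under Assumption 2, if $k^5\ge6\kappa$, the $k$-th reading of any agent has expected error at most $(72\kappa^2+6)k^{-5}$.

*Proof.* Fix $T$, and condition on $\mathcal F_T$ on the event that the reading starts at $T$. Then $c$ and $M\ge6\kappa$ are fixed. By (4) and (6), $Y_n=D_n+h_n$, where, with $t=t_n$ and $\mathbf b[t]=(b_i[t])_i$,

$$D_n=d_i[t]-[\mathbf L\mathbf b[t]]_i,\qquad h_n=\mu_i[t+1]-\frac{[\mathbf L\mathbf z_{|\omega[t]|}[t]]_i}{\omega[t]}.$$

The offset $D_n$ is $\mathcal F_t$-measurable. Moreover, $\mathbb E[s_n\mid\mathcal F_t]=0$, $\mathbb E[h_n^2\mid\mathcal F_t]\le\kappa^2$, and

$$\theta_n:=\mathbb E[s_nh_n\mid\mathcal F_t]=-\frac{[\mathbf L\mathbf z_c[t]]_i}{c\,2^c}.$$

Put $X_n=s_n\psi_n-\theta_ng_n$, so that $|X_n|\le\pi/2+\kappa/M\le2$. Apply Lemma 2 conditionally at each scale $M_\ell$, and average with the $\mathcal F_t$-measurable weights $a_{n,\ell}$. This gives

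$$\big|\mathbb E[X_n\mid\mathcal F_{t_n}]\big|\le\frac{36\kappa^2}{M}\,\mathbb E[g_n\mid\mathcal F_{t_n}].\tag{18}$$

Let $S_n=\sum_{m\le\min(n,\tau)}\lambda_mX_m$. The event $\{m\le\tau\}$ belongs to $\mathcal F_{t_m}$. Up to index $\tau$ we have $B_n\le M^2+1\le2M^2$, and hence $\sum_{m\le\tau}\lambda_m^2\le8M^2$ by (14).

Split $S_n$ into its martingale and predictable parts. The martingale part has second moment at most $4\cdot8M^2\le(6M)^2$. By (18), the predictable part has expected absolute value at most

$$\frac{36\kappa^2}{M}\,\mathbb E\big[B_{\min(n,\tau)}\big]\le72\kappa^2M.$$

Fatou's lemma now gives $\mathbb E\big[|S_\tau|\,\mathbb 1\{\tau<\infty\}\big]\le(72\kappa^2+6)M$. The error equals $c\,2^c|S_\tau|/B_\tau$, which is at most $|S_\tau|/(k^5M)$. Averaging over the conditioning completes the proof. ∎

### C. From Readings to the Exact Average

*Proof of Theorem 1.* By Lemma 3 and Markov's inequality, the $k$-th reading has error above $k^{-3}$ with probability $O(k^{-2})$. By the Borel–Cantelli lemma, there is almost surely a finite integer

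$$r_0>\max\{N,\ 2/\delta,\ \|\mathbf x[0]\|\}$$

such that every reading with index $k\ge r_0$, at every agent, has error at most $k^{-3}$. A reading made in step $r$ has index $k\ge r$. Fix a sample path with these properties on which (12) holds.

*The handshake is eventually correct.* While agent $i$ is in step $r$, (10) gives

$$-[\mathbf L\mathbf z_{2r-1}[t]]_i=\sum_{j\in S[t]}w_{ij}\beta_j,\qquad S[t]=\{j\in\mathcal N_i:r_j[t]<r\}.$$

The set $S[t]$ can only shrink, so it changes at most $N-1$ times. If $r\ge r_0$, it is constant during at least one of any $r$ consecutive readings. If that constant set is nonempty, the result has absolute value at least $\delta-r^{-3}>1/r$. Thus, when a wait in step $r\ge r_0$ ends, every $j\in\mathcal N_i$ has reached step $r$. In particular,

$$r_i[t]\le\max\{r_0,\ r_j[t]+1\}\qquad\text{for all }t\ge1,\ i,\text{ and }j\in\mathcal N_i.\tag{19}$$

*Every agent completes every step.* Suppose that some counter $r_j[t]$ stays bounded. By (19) and strong connectivity, all counters stay bounded. Since $|x_i[t]|\le r_i[t]+1$, the states are bounded, and every reading ends by Lemma 1.

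Choose an agent whose final step $r$ is the smallest. Its update reading would end if it began, so the agent must wait forever, making infinitely many readings. Eventually all agents have reached step $r$, and $\mathbf z_{2r-1}[t]=\mathbf 0$ from then on. The results of the readings therefore tend to zero, and the wait ends. This contradiction shows that $r_i[t]\to\infty$ for every $i$.

*The updates use the correct data.* Consider the update reading of agent $i$ in step $r\ge r_0$, and let $j\in\mathcal N_i$. Throughout this reading, $r_j[t]\ge r$ by the handshake. Applying (19) along a path from $i$ to $j$ gives $r_j[t]\le r+N-1\le2r$. By (10), the quantity (17) equals $-[\mathbf L\mathbf b^{(r)}]_i/r$, where $\mathbf b^{(r)}=(b_i^{(r)})_i$. Consequently, with the projection taken componentwise,

$$\mathbf b^{(r+1)}=\Pi_{r+1}\Big(\frac r{r+1}\big(\mathbf W\mathbf b^{(r)}+\boldsymbol\xi^{(r)}\big)+\frac{\mathbf x[0]}{r+1}\Big),\qquad\|\boldsymbol\xi^{(r)}\|\le\frac{\sqrt N}{r^2}.\tag{20}$$

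*The anchor removes the earlier errors.* Let $\bar{\mathbf b}^{(r)}=r^{-1}\sum_{l=0}^{r-1}\mathbf W^l\mathbf x[0]$. These vectors converge to $x^*\mathbf 1$ and have norm at most $\|\mathbf x[0]\|<r_0$. For $r\ge r_0$, they satisfy (20) with $\boldsymbol\xi^{(r)}=\mathbf 0$. Both the projection and $\mathbf W$ are nonexpansive, so

$$(r+1)\|\mathbf b^{(r+1)}-\bar{\mathbf b}^{(r+1)}\|\le r\|\mathbf b^{(r)}-\bar{\mathbf b}^{(r)}\|+\frac{\sqrt N}{r}.$$

Hence $\|\mathbf b^{(r)}-\bar{\mathbf b}^{(r)}\|=O(r^{-1}\ln r)$, and $\mathbf b^{(r)}\to x^*\mathbf 1$. By (10), $z_{i,c}[t]=0$ for $c<r_i[t]$. Therefore $|x_i[t]-b_i[t]|\le1/r_i[t]\to0$, and $x_i[t]\to x^*$.

Finally, suppose that $\{\mathbf e[t]\}$ is bounded in probability. Given $\varepsilon>0$, choose $R\ge1$ with $\mathbb P(|e_i[t]|>R)\le\varepsilon$ for all $t$. Markov's inequality gives $\mathbb P(n_i(t,R)\ge t/2)\ge1-2\varepsilon$ for every $t$. With probability at least $1-2\varepsilon$, we then have $Q_i[t]\ge1/(2R)$ infinitely often. Since $\varepsilon$ is arbitrary, (12) holds almost surely. ∎

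### D. Why the Conditions Cannot Be Dropped

*Proof of Theorem 2.* Under profile $(p,R)$, we have $Q_i[t]\ge p[t]/R[t]$ for all large $t$. Sufficiency in (i) thus follows from Theorem 1.

The two impossibility claims share one argument. Fix a protocol and $x_1[0]$, and suppose that E-ASAC holds for all values of the other initial states. In each case we disturb only agent 1 and construct:

- a random *record* that determines the trajectory of agent 1 through a fixed measurable map;
- countably many probability measures on records, not depending on the other initial states, such that a set that is null for all of them has probability zero.

This is contradictory. For each real $y$, the set of records on which $x_1[t]\to y$ has probability one when $x^*=y$. It must then have positive mass under one of the measures. These uncountably many sets are disjoint, whereas each measure charges at most countably many disjoint sets.

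*Necessity in (i).* Suppose that the series (13) converges, and put

$$\bar p_t=2\big(p[t]+t^{-2/3}\big),\qquad q_t=\bar p_t/R[t].$$

The sequence $q_t$ is non-increasing and square-summable. Let $\zeta_1,\zeta_2,\dots$ be i.i.d., independent of all symbols, with density

$$f=\phi^2,\qquad \phi(y)=\sqrt{3/2}\,\max\{1-|y|,0\}.$$

Set $e_1[t]=\zeta_t/q_t$. Assumption 2 holds with $\boldsymbol\mu=\mathbf 0$.

We first check the profile. If $s\le t$ and $|\zeta_s|\le\bar p_t$, then $|e_1[s]|\le R[t]$. When $\bar p_t\ge1$, all $s\le t$ qualify. Otherwise, the number of qualifying indices is binomial with mean at least $t\bar p_t$. By the Chernoff bound, it is smaller than $p[t]t$ with probability at most $\exp(-t^{1/3}/4)$. The Borel–Cantelli lemma gives the profile.

The record consists of all symbols and the variables $V_t=q_{t+1}v_1[t]$, $t\ge0$. The other agents are undisturbed, so $u[t]=-[\mathbf L\mathbf x[t]]_1$ is determined by $\mathbf x[0]$, the symbols, and $V_0,\dots,V_{t-1}$. Given these, $V_t$ has density $f(\cdot-q_{t+1}u[t])$.

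For $0<q\le1$, let $F_q=f+q^2$ on $[-2,2]$, and let $\tilde F_q=F_q/(1+4q^2)$ be the corresponding probability density. If $|h|\le q$, the Lipschitz bound for $\phi$ gives, on $[-2,2]$,

$$\big(f(y-h)-F_q(y)\big)^2\le\Big(\sqrt6\,q\phi(y)+\tfrac52q^2\Big)^2\le13q^2F_q(y).$$

Dividing by $F_q$ and integrating, we obtain

$$\int_{-2}^2\frac{f(y-h)^2}{\tilde F_q(y)}\,dy\le(1+4q^2)(1+48q^2)\le e^{52q^2}.\tag{21}$$

For each $T\ge1$ with $q_T\le1$, define a measure $\nu_T$ as follows. The symbols have their prescribed law. The $V_t$ are independent of the symbols and of each other. They are standard normal for $t<T$ and have density $\tilde F_{q_{t+1}}$ for $t\ge T$.

Let $P_T$ be the law of the record when $u[t]$ is replaced by $\Pi_1(u[t])$ in the measurement of agent 1 for all $t\ge T$. Under $P_T$, the law of the symbols and $V_0,\dots,V_{T-1}$ is absolutely continuous with respect to their law under $\nu_T$. Given these variables, the likelihood ratios of $(V_T,\dots,V_n)$ form a $\nu_T$-martingale. By (21) and successive conditioning, its second moments are at most $\exp(52\sum_tq_t^2)$. It is therefore uniformly integrable, and $P_T\ll\nu_T$.

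The true and modified systems coincide on the event that $|u[t]|\le1$ for all $t\ge T$. E-ASAC implies $u[t]\to0$, so almost surely this event occurs for some $T$. The measures $\nu_T$ thus have the required property.

*Proof of (ii).* Put $\varrho=\varepsilon/5$, and let $y_0\in\varrho\mathbb Z$ be a point nearest to $(1-w_{11})x^*$. Define

$$u[t]=\sum_{j\in\mathcal N_1}w_{1j}x_j[t]-y_0,\qquad I_t=\mathbb 1\{|u[t]|\le\varrho\},\qquad d_1[t]=-\frac{\mathbb E[u[t]I_t\mid\mathcal F_t]}{\mathbb E[I_t\mid\mathcal F_t]},$$

with $0/0=0$. Then $|d_1[t]|\le\varrho$.

Using fresh independent randomness, round $u[t]+d_1[t]$ without bias to a value $U_t$. If $I_t=1$, round to $\{-2\varrho,2\varrho\}$. If $I_t=0$, round to the adjacent points of $4\varrho\mathbb Z$, a grid that excludes $\pm2\varrho$. Let $\mu_1[t+1]$ be the rounding error. Assumption 2 holds, and $|e_1[t+1]|\le5\varrho=\varepsilon$.

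The record consists of the symbols of agent 1 and the values

$$V_t=y_0+U_t=v_1[t]+(1-w_{11})x_1[t]\in\varrho\mathbb Z.$$

By induction on $t$, it determines the trajectory of agent 1. The choice of $d_1[t]$ gives

$$\mathbb P(U_t=2\varrho\mid\mathcal F_t)-\mathbb P(U_t=-2\varrho\mid\mathcal F_t)=\frac{\mathbb E\big[I_t(u[t]+d_1[t])\mid\mathcal F_t\big]}{2\varrho}=0.$$

Each of the two values thus has conditional probability at most $1/2$. Because the randomness is private, $U_t$ and $\omega_1[t]$ are conditionally independent given $\mathcal F_t$. The bound therefore remains valid when we also condition on $\omega_1[t]$.

Fix $T$ and the values $V_0,\dots,V_{T-1}$. Consider the event that these values occur and that $V_t\in\{y_0\pm2\varrho\}$ for all $t\ge T$. On this event, the law of the record is bounded above by the product measure under which:

- the symbols of agent 1 have their prescribed law;
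- the first $T$ values are the fixed ones;
- the later values are independent fair choices from $\{y_0\pm2\varrho\}$.

The bound holds on cylinder sets by successive conditioning, and hence on all measurable sets. There are countably many choices of $y_0$, $T$, and the first $T$ values. E-ASAC implies $I_t=1$ for all large $t$, so almost surely one of these events occurs. The product measures thus have the required property. ∎

### E. Connections to Earlier Methods

Several ingredients of RAAC come from other areas.

Randomized inputs are an established way to estimate parameters under arbitrary bounded noise, as in the work of Granichin [18]. For regression with oblivious outliers, d'Orsi, Novikov, and Steurer [19] show that, in fixed dimension, consistency is possible when the inlier fraction is large compared with the inverse square root of the sample size. Condition (13) is a sequential counterpart of that square-root law. Here the scale and the inlier fraction are unknown, the disturbance may react to the past, and state-dependent MDS noise is present. In addition, the probes must vanish because they are part of the states.

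The separation between common and private randomness parallels the theory of arbitrarily varying channels [20]. The necessity of (13) adapts the idea behind Shepp's theorem [21], that square-summable shifts of noise with finite Fisher information cannot be detected with certainty.

The weights (7) and the bound (15) follow the exponential-weights method [22]. Inequality (14) adapts the telescoping proof of Hardy's inequality [23]. The waiting rule is a noisy version of Awerbuch's synchronizer [24].

## V. ILLUSTRATIVE EXAMPLES

The following examples are consequences of the theorems, under Assumptions 1 and 2.

*Biased, impulsive, and correlated noise.* Let $\mathbf d$ be the sum of a bounded deterministic sequence and any strictly stationary process independent of the symbols. Let $\boldsymbol\mu$ arise from unbiased stochastic rounding to a fixed uniform grid. The total disturbance is bounded in probability, so RAAC achieves E-ASAC. No integrability, symmetry, ergodicity, or mixing is required.

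*A drifting offset.* Let each $e_i[t]$ be a random walk with centered i.i.d. increments of finite variance, independent of the symbols. By the law of the iterated logarithm, it has a profile with $p[t]=1$ and $R[t]$ of order $\sqrt{t\ln\ln t}$. The series $\sum_t1/(t\ln\ln t)$ diverges, so RAAC achieves E-ASAC. This example lies at the critical growth exponent $1/2$, where the exact form of (13) matters.

*Sparse usable measurements.* For $p[t]=t^{-a}$ and $R[t]=t^b$ with $a,b\ge0$, E-ASAC can be guaranteed exactly when $a+b\le1/2$. For a fixed radius, it suffices that $\sqrt{t/\ln t}$ of the first $t$ disturbances at each agent lie within it, for all large $t$. A guarantee of only $\sqrt t/\ln t$ such disturbances is insufficient for every protocol of Definition 1.

## VI. CONCLUSIONS

We extended exact almost sure average consensus from MDS disturbances to disturbances with an arbitrary additional term that cannot foresee a common random symbol. One anchored algorithm succeeds whenever the concentration index of each agent is not square-summable. Among monotone profiles, it succeeds on every class on which any protocol using the aggregated measurements can succeed. Private randomness is insufficient in this model, even for arbitrarily small disturbances.

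These results concern solvability. RAAC has conservative parameters and growing memory, and we prove no rate for it, so AAC remains the simpler choice when the disturbance is known to be an MDS. We leave open whether private randomness suffices when the disturbance is independent of all states and symbols.
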